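# Sharp smoothness thresholds for the oracle property with cross-validated knots in semiparametric regression for longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much smoothness of the covariates the partial group SCAD estimator needs for its oracle property when the number of knots is cross-validated. We consider a varying coefficient partially linear model with boundedly many visits per subject and coefficient functions with $m+1$ continuous derivatives. The splines have order $m$ and equally spaced knots, the number of knots is of order $n^{1/(2m+1)}$, and the penalty levels lie in the range that gives consistent selection. Let $\alpha$ be the Hölder exponent, in time, of the cross-moment of the two sets of relevant covariates. The usual bias bound gives root-$n$ normality of the parametric estimator for $\alpha>1/2$. Under regularity conditions, we prove that cross-validation gives it for $\alpha\ge1/4$, and along a set of sample sizes of density one for $\alpha\ge1/8$. Examples show that both thresholds are sharp, because the cross-validation score rewards the squared bias of the parametric estimator. If the number of knots is randomized, continuity suffices.

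**Keywords** Semiparametric regression model · Longitudinal data · Oracle property · Cross-validation · Regression spline

## 1 Introduction

In a longitudinal study, some covariate effects may change with time while others stay fixed. Such data are often described by the varying coefficient partially linear model

$$Y(t)=X(t)^T\theta(t)+Z(t)^T\beta+\epsilon(t),\qquad 0\le t\le1, \tag{1}$$

where $\theta$ is a vector of $p$ unknown functions, $\beta\in\mathbb R^q$, and $\epsilon$ is a centered error process.

Zhao and Xue (2012) proposed to select variables in both parts of Model (1) with splines and a partial group SCAD penalty, building on Fan and Li (2001), Li and Liang (2008) and Wang et al. (2008). Their treatment combines three features. The normal limit of $\hat\beta$ is stated without undersmoothing. No smoothness is imposed on the regression of $Z(t)$ on $X(t)$. The number of knots is chosen by a cross-validation score in which both parts of the model are refitted. Their simulations also suggest that the parametric part is insensitive to this number. We ask how far these features are compatible.

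Rice (1986) showed that a smoothing parameter suited to the nonparametric part can bias the parametric part. For series estimators with $K$ terms, Donald and Newey (1994) bounded the bias by a product of two approximation errors, and the same product appears in the remainder rates of Newey and Robins (2018). With splines of order $m$ and an $\alpha$-Hölder regression of $Z$ on $X$, the product is $K^{-m-\alpha}$. At the mean-square optimal order $K\asymp n^{1/(2m+1)}$, it is negligible only if $\alpha>1/2$. This is the weakest sufficient Hölder condition that we know of for such $K$. Data-driven smoothing in partially linear models was studied by Chen and Shiau (1994) and Bunea (2004). The optimality of cross-validation for prediction was established by Li (1987) and, for longitudinal data, by Xu and Huang (2012). Prediction optimality does not settle our question, since it cannot distinguish neighboring values of $K$, whose biases for $\beta$ may be very different.

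This paper answers the question for equally spaced knots and coefficient functions with $m+1$ continuous derivatives, under conditions C1–C6 of the Appendix. In this case the spline approximation error oscillates at the frequency of the knots (Barrow and Smith 1978; Zhou et al. 1998). The bias of $\hat\beta$ is therefore large only when that frequency resonates with the covariates. We expand the cross-validation score to second order, in the spirit of Härdle et al. (1988), and find two opposing effects. The score contains the squared bias of $\hat\beta$ with a *negative* sign, so it is attracted to strong resonances. Its noise, however, prevents it from finding weak ones.

This leads to three results. Firstly, the threshold for the cross-validated estimator is $\alpha=1/4$. It is $\alpha=1/8$ if a set of sample sizes of density zero may be ignored. Secondly, we find the worst-case rate exponents below these thresholds, and they jump at the thresholds. The examples also show that Theorem 3 of Zhao and Xue (2012) needs an additional hypothesis. Under their conditions, the nonparametric rate for $\hat\beta$ in their Theorem 1 cannot be replaced by any fixed faster rate. Thirdly, a random perturbation of the selected number of knots restores the normal limit under continuity alone. The results include the ordinary partially linear model with independent observations, and to our knowledge they are new there too.

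Section 2 describes the estimator and states the thresholds. Section 3 gives the randomized algorithm, Sect. 4 constructs the examples, and Sect. 5 discusses the scope of the results. The conditions and proofs are in the Appendix.

## 2 Partial group SCAD with cross-validated knots

We observe $n$ independent, identically distributed subjects from Model (1). Subject $i$ is seen at the jumps of a counting process $N_i$ with intensity $f$. Fix $m\ge2$. Let $\mathcal S_K$ be the space of splines of order $m$, that is, of degree $m-1$, with simple knots at $1/K,\dots,(K-1)/K$. The estimator $(\hat\theta_K,\hat\beta_K)$ is the global minimizer over $u\in\mathcal S_K^p$ and $b\in\mathbb R^q$ of

$$\sum_{i=1}^n\int_0^1(Y_i-X_i^Tu-Z_i^Tb)^2\,dN_i+n\sum_{k=1}^pp_{\lambda_{1k}}(\|u_k\|_2)+n\sum_{l=1}^qp_{\lambda_{2l}}(|b_l|). \tag{2}$$

Here $p_\lambda$ is the SCAD penalty with a fixed $a>2$. It is nondecreasing, equals $\lambda w$ for $0\le w\le\lambda$, and equals $(a+1)\lambda^2/2$ for $w\ge a\lambda$. With $(-i)$ indicating that subject $i$ is deleted, put

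$$CV(K)=\sum_{i=1}^n\int_0^1\{Y_i-X_i^T\hat\theta_K^{(-i)}-Z_i^T\hat\beta_K^{(-i)}\}^2\,dN_i. \tag{3}$$

A star denotes the nonzero coefficients and their covariates. Define

$$\Phi(t)=E\{X^*(t)X^*(t)^T\},\quad \Psi(t)=E\{X^*(t)Z^*(t)^T\},\quad \Omega(t)=E\{X^*(t)X^*(t)^T\epsilon(t)^2\}.$$

Let $\mu=\Phi^{-1}\Psi$, $A=f\Phi$, $\tilde Z=Z^*-\mu^TX^*$, and

$$\Gamma=E\int\tilde Z\tilde Z^TdN,\qquad \Sigma=\Gamma^{-1}\operatorname{Cov}\Big(\int\tilde Z\epsilon\,dN\Big)\Gamma^{-1}.$$

Let $\varphi$ be the 1-periodic function that equals the $m$th Bernoulli polynomial divided by $m!$ on $[0,1)$. Its Fourier series is

$$\varphi(x)=-2\sum_{j\ge1}(2\pi j)^{-m}\cos(2\pi jx-m\pi/2). \tag{4}$$

The leading term of $n$ times the prediction error is $D(K)=v_0nK^{-2m}+v_1K$, where

$$v_0=\int_0^1\varphi^2\,dx\int_0^1\theta^{*(m)T}A\theta^{*(m)}dt,\qquad v_1=\int_0^1\operatorname{tr}(\Phi^{-1}\Omega)\,dt.$$

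Its minimizer is $\kappa=\kappa_n=(2mv_0n/v_1)^{1/(2m+1)}$. Let $\mathcal K_n$ be the set of integers in $[a_1\kappa,a_2\kappa]$, where $0<a_1<1<a_2$ are fixed. Let $\hat K$ minimize (3) over $\mathcal K_n$, and write $\delta_n=n^{-m/(2m+1)}$. The part of the oracle property in question is

$$\sqrt n(\hat\beta_K^*-\beta^*)\xrightarrow{\mathcal L}N(0,\Sigma). \tag{5}$$

Write the coefficient of $Z^*$ in the population least squares fit of the true submodel, with splines from $\mathcal S_K$, as $\beta^*+n^{-1/2}\Delta_K$. Thus $\Delta_K$ is the standardized bias. Resonance is measured by

$$\chi_K=\int_0^1g(t)\varphi(Kt)\,dt,\qquad g=f\Psi^T\theta^{*(m)}. \tag{6}$$

**Theorem 1** *Under conditions C1–C6 in the Appendix, the following hold uniformly in $K\in\mathcal K_n$.*

(i) *With probability tending to 1, the minimizer of (2) selects the true submodel and equals its least squares fit. Moreover, $\|\hat\theta_K-\theta\|_2=O_p(\delta_n)$.*

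(ii) $\Delta_K=\sqrt nK^{-m}\{\Gamma^{-1}+o(1)\}\chi_K+O(\kappa^{-1/2})$.

(iii) *There are random variables $T_K$ that do not involve $Z$, with $\max_K|T_K|=o_p(\kappa^{1/2+\eta})$ for every $\eta>0$, such that*

$$CV(K)=\sum_{i=1}^n\int\epsilon_i^2dN_i+D(K)-\{1+o_p(1)\}\Delta_K^T\Gamma\Delta_K-T_K+o_p(\kappa^{1/4}). \tag{7}$$

The negative sign in (7) arises because, at a resonance, $Z$ absorbs part of the approximation error of $\theta$. This improves prediction and biases $\hat\beta$.

The next theorem is the benchmark. Its upper bounds are the product bound of Donald and Newey (1994) in the present setting. Hölder exponents lie in $(0,1]$ throughout.

**Theorem 2** *Assume C1–C6, let $\Psi$ be $\alpha$-Hölder, and let $K\in\mathcal K_n$ be chosen in any way. If $\alpha>1/2$, then (5) holds. If $\alpha\le1/2$, then $|\hat\beta_K-\beta|=O_p(n^{-(m+\alpha)/(2m+1)})$. There is a model with $\alpha=1/2$ in which (5) fails when $K$ is the integer nearest to $\kappa$.*

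Our main results are the next two theorems.

**Theorem 3** *Assume C1–C6, let $\Psi$ be $\alpha$-Hölder, and take $K=\hat K$.*

(i) *If $\alpha\ge1/4$, then (5) holds.*

(ii) *If $\alpha\ge1/8$, then (5) holds along a nonrandom set of sample sizes of density one.*

(iii) *If $\alpha<1/8$, then $|\hat\beta_{\hat K}-\beta|=O_p(n^{-(m+2\alpha)/(2m+1)}\log n)$ along a nonrandom set of sample sizes of density one.*

**Theorem 4** *Fix $m\ge2$. In each case below there are a model satisfying C1–C4, not depending on $n$, and a constant $c>0$ for which the stated inequality holds with probability tending to 1 under C5 and C6.*

(i) *Given $\alpha<1/4$, $\Psi$ is $\alpha$-Hölder and $|\hat\beta_{\hat K}-\beta|\ge cn^{-(m+\alpha)/(2m+1)}$ along a subsequence.*

(ii) *Given $\alpha<1/8$ and $\gamma\in(2\alpha,1/4)$, $\Psi$ is $\alpha$-Hölder and $|\hat\beta_{\hat K}-\beta|\ge cn^{-(m+\gamma)/(2m+1)}$ along the full sequence of sample sizes.*

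(iii) *Given positive numbers $\eta_n\to0$, $\Psi$ is continuous and $|\hat\beta_{\hat K}-\beta|\ge\eta_n\delta_n$ along a subsequence.*

*Remark 1* In Theorem 4(i) and (ii), $\sqrt n|\hat\beta_{\hat K}-\beta|$ grows faster than $\kappa^{1/4}$, however close $\alpha$ is to its threshold. At the threshold it is bounded in probability along the sample sizes of Theorem 3. Both transitions are therefore discontinuous. Variable selection is consistent in all these examples.

## 3 Algorithm

The resonances can be avoided without changing the order of $K$. Fix any $\rho>0$.

*Step 1.* Compute $\hat K$ from (3).

*Step 2.* Draw $\tilde K$ uniformly from $\{K\in\mathcal K_n:|K-\hat K|\le\rho\hat K\}$.

*Step 3.* Minimize (2) with $K=\tilde K$.

**Theorem 5** *Under C1–C6, which require only continuity of $\Psi$, this algorithm selects the true submodel with probability tending to 1. It satisfies both $\|\hat\theta_{\tilde K}-\theta\|_2=O_p(\delta_n)$ and (5).*

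The gain of half an order of smoothness has a counterpart in numerical integration with a random number of nodes. That idea goes back to Bakhvalov; see Kritzer et al. (2019).

## 4 Examples

Take any $X=X^*$, $\theta$, $\epsilon$ and $N$ that satisfy their parts of C1–C4, with $\theta^{(m)}(t)\ne0$ for all $t$. Let $U$ be an independent random sign attached to each subject. For a continuous real function $g$, put $q=1$, $\beta=1$ and

$$Z(t)=\frac{g(t)\,\theta^{(m)}(t)^TX(t)}{\theta^{(m)}(t)^TA(t)\theta^{(m)}(t)}+U. \tag{8}$$

Then C1–C4 hold, the function in (6) is this $g$, and $\Psi$ is $\alpha$-Hölder whenever $g$ is. We use series $g(t)=\sum_{\nu\ge1}g_\nu\cos(2\pi\nu t-m\pi/2)$, for which (4) gives

$$\chi_K=-(2\pi)^{-m}\sum_{j\ge1}j^{-m}g_{jK}. \tag{9}$$

Coefficients not specified below are zero.

*Example 1 (isolated resonances).* Take $g_{2^j}=2^{-\alpha j}$ for $j\ge1$.

*Example 2 (a resonance near every $\kappa$).* Let $2\alpha<\gamma<1/4$ and $J_j=\lceil2(\gamma-\alpha)j\rceil$. Take

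$$g_\nu=2^{-\gamma j}\varsigma_l\quad\text{for }\nu=2^j+l2^{j-J_j},\quad0\le l<2^{J_j},\quad j\ge1.$$

Here $\varsigma_l=\pm1$ are the Rudin–Shapiro signs. They satisfy $|\sum_{l<2^J}\varsigma_lz^l|\le2^{(J+1)/2}$ for $|z|=1$ (Rudin 1959). The series for $g$ is summed in blocks indexed by $j$.

*Example 3 (continuity only).* Take $g_{\nu_j}=2^{-j}$ for a rapidly increasing sequence of integers $\nu_j$.

For a concrete case, let $X\equiv1$ and $\theta(t)=e^t$, give each subject two independent uniform visit times, and let $\epsilon$ be Gaussian with covariance $e^{-2|s-t|}$. With cubic splines, these models satisfy the conditions of Zhao and Xue (2012) with $r=4$. The step that fails in the proof of their Theorem 3 is the assertion $I_{22}=o_p(1)$.

**Table 1** Worst-case exponent $e$ in the rate $n^{-(m+e)/(2m+1)}$ for $\hat\beta$, under C1–C6 with $\alpha$-Hölder $\Psi$. The root-$n$ rate is $e=1/2$. The entry $2\alpha$ is an infimum over models and ignores logarithms.

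| Choice of $K$ | Sample sizes | (5) is guaranteed exactly for | $e$ otherwise |
|---|---|---|---|
| Arbitrary in $\mathcal K_n$ | all | $\alpha>1/2$ | $\alpha$ |
| Cross-validated | all | $\alpha\ge1/4$ | $\alpha$ |
| Cross-validated | density one | $\alpha\ge1/8$ | $2\alpha$ |
| Randomized | all | every $\alpha$ | – |

## 5 Conclusion and discussion

Cross-validation halves the Hölder exponent required by the product bound, and halves it again for most sample sizes. It can do no better, because below these thresholds it may select knots precisely because they bias $\hat\beta$. The lower bounds concern the procedure and are not minimax bounds for the model, as Theorem 5 shows.

The positive results use equally spaced knots and the assumption $\theta\in C^{m+1}$. We make no claim for rougher coefficient functions, for knots at sample quantiles, for a wider search range than $\mathcal K_n$, or for penalty levels cross-validated outside the range in C6. The results hold for each fixed model. Since $\kappa$ grows slowly, they do not quantify the effect at moderate sample sizes.

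## Appendix: Proof of Theorems

The letters $c$ and $C$ stand for positive constants that may change from line to line. We use the following conditions.

**C1** The model does not depend on $n$. Each $\theta_k$ is in $C^{m+1}[0,1]$, $\theta^{(m)}\not\equiv0$, and $\beta\ne0$.

**C2** $N$ is independent of the jointly measurable process $(X,Z,\epsilon)$, and $N(1)$ is bounded. The intensity $f$ is positive and Lipschitz on $[0,1]$. The second factorial moment measure of $N$ has a bounded density $f_2$.

**C3** $E\{\epsilon(t)\mid X(t),Z(t)\}=0$. Every moment of $|X(t)|+|Z(t)|+|\epsilon(t)|$ is bounded in $t$. The eigenvalues of the second moment matrix of $(X(t)^T,Z(t)^T)^T$ are bounded away from zero.

**C4** $\Phi$ and $\Omega$ are Lipschitz, $\Omega(t)$ is positive definite, and $\Psi$ is continuous.

**C5** $\mathcal K_n$ is as in Sect. 2. Thus the search runs between two fixed multiples of $n^{1/(2m+1)}$ that strictly enclose $\kappa$.

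**C6** The tuning parameters of the nonzero coefficients tend to zero in probability. Those of the zero coefficients, divided by $\delta_n$, tend to infinity in probability. Both statements hold uniformly over $K$ and the deleted subject.

Condition C6 holds for a constant parameter with $\delta_n\ll\lambda\ll1$. By the least squares bounds in the proof of Theorem 1(i), it also holds for the adaptive parameters of Zhao and Xue (2012, Eq. (6)) when $\delta_n^2\ll\lambda\ll1$.

Write $\xi\prec u_n$, or $\xi=O_\prec(u_n)$, if $\max|\xi|=o_p(\kappa^\eta u_n)$ for every $\eta>0$. The maximum is over $K\in\mathcal K_n$ and $i\le n$. The variables $M_i=1+\int(|X_i|+|Z_i|+|\epsilon_i|)^2dN_i$ have all moments, and $n\asymp\kappa^{2m+1}$. For i.i.d. Euclidean vectors $\zeta_i$, possibly depending on $K$, the Marcinkiewicz–Zygmund inequality in Hilbert space and a union bound give

$$|\zeta_i|\le u_nM_i^2\quad\Longrightarrow\quad\zeta_i\prec u_n,\qquad\sum_i(\zeta_i-E\zeta_i)\prec\sqrt n\,u_n. \tag{10}$$

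Also, $D(K)-D(\kappa)\asymp(K-\kappa)^2/\kappa$ on $\mathcal K_n$.

Except in the proof of Theorem 1(i), we work in the true submodel and omit the stars. Let $d$ be the dimension of $X$. Let $P_K$ be the projection onto $\mathcal S_K^d$ for the inner product $\int u^TAu'\,dt$, and let $(u_{Kj})_j$ be an orthonormal basis of that space. Put

$$\Pi_K(s,t)=\sum_ju_{Kj}(s)u_{Kj}(t)^T,\qquad R_K=\theta-P_K\theta,$$

so that $P_Ku(s)=\int\Pi_K(s,t)A(t)u(t)\,dt$. Part (ii) of the first lemma is a version of the expansion of Barrow and Smith (1978) and Zhou et al. (1998), with the remainder bounds that we need.

**Lemma 1** (i) *There is a continuous function $\Pi$ on $\mathbb R^2$ with $\Pi(x+1,y+1)=\Pi(x,y)$, $|\Pi(x,y)|\le Ce^{-c|x-y|}$ and $\int_0^1\Pi(x,x)dx=1$, such that*

$$|\Pi_K(s,t)-K\Pi(Ks,Kt)A(s)^{-1}|\le Ce^{-cK|s-t|}\{1+Ke^{-cK\min(s,1-s)}\}. \tag{11}$$

*In particular, $|\Pi_K(s,t)|\le CKe^{-cK|s-t|}$.*

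(ii) *$R_K=K^{-m}\theta^{(m)}\varphi(K\cdot)+R_K'$, where $\|R_K'\|_\infty\le CK^{-m}$ and $\|R_K'\|_1\le CK^{-m-1}$.*

(iii) *$\|\mu-P_K\mu\|_\infty\to0$. This norm is $O(K^{-\alpha})$ if $\Psi$ is $\alpha$-Hölder.*

*Proof* (i) Let $B$ be the cardinal B-spline of order $m$ on $[0,m]$, and let $B_\nu(t)=B(Kt-\nu)$ for $1-m\le\nu<K$. Call $\nu$ interior if $0\le\nu\le K-m$. On each knot interval, the nonvanishing $B_\nu$ form a basis of the polynomials of degree below $m$. Hence

$$K\int_0^1\Big|\sum_\nu x_\nu B_\nu\Big|^2dt\asymp\sum_\nu|x_\nu|^2. \tag{12}$$

The block matrix $G_{\nu\nu'}=K\int_0^1B_\nu B_{\nu'}A\,dt$ is therefore banded with spectrum in $[c,C]$. So is the bi-infinite matrix $G^\infty_{\nu\nu'}=\int B(x-\nu)B(x-\nu')dx$. The inverse of such a matrix has entries bounded by $Ce^{-c|\nu-\nu'|}$, with constants depending only on the bandwidth and the spectral bounds (Demko et al. 1984). Set

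$$\Pi(x,y)=\sum_{\nu,\nu'\in\mathbb Z}B(x-\nu)(G^\infty)^{-1}_{\nu\nu'}B(y-\nu').$$

Continuity, periodicity and decay are immediate. The integral $\int_0^1\Pi(x,x)dx$ is a diagonal entry of $(G^\infty)^{-1}G^\infty$, so it equals 1.

Extend $A$ by constants outside $[0,1]$, and let $\tilde G_{\nu\nu'}=(G^\infty)^{-1}_{\nu\nu'}A(\nu'/K)^{-1}$ on the index set of $G$. An interior row of $G$ equals the corresponding full row of $G^\infty$ times $A(\nu/K)$, up to $O(1/K)$. Hence

$$|(G\tilde G-I)_{\nu\nu'}|\le Ce^{-c|\nu-\nu'|}\{K^{-1}+I(\nu\text{ is not interior})\}.$$

Multiplying by $G^{-1}$ gives

$$|(\tilde G-G^{-1})_{\nu\nu'}|\le Ce^{-c|\nu-\nu'|}\{K^{-1}+e^{-c\min(\nu,K-\nu)}\}.$$

Insert this in $\Pi_K(s,t)=K\sum B_\nu(s)(G^{-1})_{\nu\nu'}B_{\nu'}(t)$. Since $A^{-1}$ is Lipschitz, (11) follows.

(ii) Put $E_K=K^{-m}\theta^{(m)}\varphi(K\cdot)$. For fixed $s$, consider

$$u_s(t)=\sum_{j=0}^m\theta^{(j)}(s)(t-s)^j/j!-K^{-m}\theta^{(m)}(s)\varphi(Kt).$$

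The terms of degree $m$ cancel on each knot interval, and $\varphi\in C^{m-2}$. Thus $u_s\in\mathcal S_K^d$. Moreover,

$$|(\theta-E_K-u_s)(t)|\le C(|t-s|^{m+1}+K^{-m}|t-s|).$$

The kernel bound, applied at $s$, gives $|(I-P_K)(\theta-E_K)(s)|\le CK^{-m-1}$.

It remains to bound $P_KE_K$. The integer shifts of $B$ sum to 1, so $\int B\varphi=\int_0^1\varphi=0$. Since $A\theta^{(m)}$ is Lipschitz, $\int_0^1B_\nu AE_K\,dt$ is $O(K^{-m-2})$ for interior $\nu$. It is $O(K^{-m-1})$ for the $2m-2$ other indices. The decay of $G^{-1}$ now yields $\|P_KE_K\|_1\le CK^{-m-1}$ and $\|P_KE_K\|_\infty\le CK^{-m}$.

(iii) This follows from the kernel bound, because $P_K$ reproduces constants. □

**Lemma 2** *We have $\sum_K|\chi_K|^2<\infty$. If $\Psi$ is $\alpha$-Hölder, then $|\chi_K|\le CK^{-\alpha}$. If also $\alpha\le1/2$, then $\sum_{K\ge x}|\chi_K|^2\le Cx^{-2\alpha}$ for $x\ge1$.*

*Proof* Let $\hat g(\nu)$ be the Fourier coefficients of $g$. By (4) and Minkowski's inequality,

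$$\Big(\sum_{K\ge x}|\chi_K|^2\Big)^{1/2}\le\sum_{j\ne0}|2\pi j|^{-m}\Big(\sum_{K\ge x}|\hat g(jK)|^2\Big)^{1/2}\le C\Big(\sum_{|\nu|\ge x}|\hat g(\nu)|^2\Big)^{1/2}.$$

Bessel's inequality gives the first claim. If $\Psi$ is $\alpha$-Hölder, so is $g$. The second claim follows because $\varphi(K\cdot)$ has mean zero on each knot interval. For the third, write $g$ as a linear function plus a periodic $\alpha$-Hölder function. The squared Fourier tail of the first is $O(1/x)$. That of the second is $O(x^{-2\alpha})$ by Jackson's theorem. □

We next study the noise in the score. Let $\psi_K^X=(u_{Kj}^TX)_j$, so that $|\psi_K^X|\le C\sqrt K|X|$. Put $\zeta_{Ki}=\int\psi_{Ki}^X\epsilon_i\,dN_i$ and

$$T_K=\Big|n^{-1/2}\sum_i\zeta_{Ki}\Big|^2-E|\zeta_{K1}|^2-2\sum_i\int R_K^TX_i\epsilon_i\,dN_i.$$

Let $\mathcal W_n=\{K\in\mathcal K_n:|K-\kappa|\le\kappa^{4/5}\}$.

**Lemma 3** (i) *$E|\zeta_{K1}|^2=v_1K+O(1)$ and $T_K\prec\kappa^{1/2}$.*

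(ii) *There is $c>0$ such that, for any nonrandom sets $\mathcal B_n\subset\mathcal W_n$ with $|\mathcal B_n|=O(\kappa^{2/3})$,*

$$P\Big\{\max_{|K-\kappa|\le\kappa^{3/4}}T_K\ge\max_{K\in\mathcal B_n}T_K+c\sqrt{\kappa\log\kappa}\Big\}\to1.$$

*Proof* *Step 1: the mean.* The covariance operator of $u\mapsto\int u^TX\epsilon\,dN$ on $L^2([0,1];\mathbb R^d)$ is $\mathcal C=\mathcal M+\mathcal J$. Here $\mathcal M$ is multiplication by $f\Omega$, and $\mathcal J$ has the bounded kernel $f_2(s,t)E\{X(s)X(t)^T\epsilon(s)\epsilon(t)\}$. Since $\iint|\Pi_K|\le C$, (11) gives

$$E|\zeta_{K1}|^2=\operatorname{tr}(\Pi_K\mathcal C)=K\int\Pi(Kt,Kt)\operatorname{tr}(\Phi^{-1}\Omega)\,dt+O(1)=v_1K+O(1).$$

The last equality uses the Lipschitz property of $\Phi^{-1}\Omega$. As an operator, $\Pi_K$ has norm $O(1)$ and Hilbert–Schmidt norm $O(\kappa^{1/2})$.

*Step 2: Gaussian coupling.* We use Theorem 1.1 of Zhai (2018). For centered i.i.d. vectors in $\mathbb R^k$ with norm at most $b$, it bounds the $W_2$ distance between their normalized sum and the Gaussian law of the same covariance by $5\sqrt k\,b(1+\log n)/\sqrt n$.

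Stack $\zeta_{Ki}$ and $\kappa^m\int R_K^TX_i\epsilon_i\,dN_i$ over all $K\in\mathcal K_n$. The resulting vector has dimension $O(\kappa^2)$ and norm at most $C\kappa M_i$. Multiply it by $I(M_i\le\kappa^{1/8})$ and recenter. This changes it by $O(\kappa^{-1})$ in $L^2$. The laws of the normalized sum and of its Gaussian counterpart therefore change by $O(\kappa^{-1})$ in $W_2$. As $n\ge c\kappa^5$, the untruncated sum has a Gaussian coupling with $L^2$ error $O(\kappa^{-3/8}\log n)$.

Consequently $T_K-T_K^\circ\prec\kappa^{1/8}$, where

$$T_K^\circ=\sum_j\{W(u_{Kj})^2-EW(u_{Kj})^2\}-2\sqrt n\,W(R_K)$$

and $W$ is a centered Gaussian process with covariance operator $\mathcal C$. We have

$$\operatorname{Cov}(T_K^\circ,T_L^\circ)=2\operatorname{tr}(\Pi_K\mathcal C\Pi_L\mathcal C)+4n\langle R_K,\mathcal CR_L\rangle=O(\kappa). \tag{13}$$

Each $L^k$ norm of a Gaussian polynomial of degree two is at most a constant times its $L^2$ norm. A union bound completes the proof of (i).

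*Step 3: covariances.* Let $K,L\in\mathcal W_n$. Replacing $\mathcal C$ by $\mathcal M$ in the trace in (13) costs $O(\kappa^{1/2})$, since $\mathcal J$ is Hilbert–Schmidt. The error kernel in (11) has Hilbert–Schmidt norm $O(1)$, so using (11) also costs $O(\kappa^{1/2})$. With $w=\operatorname{tr}\{(\Phi^{-1}\Omega)^2\}\ge0$, the trace is thus

$$KL\iint w(s)\Pi(Ks,Kt)\Pi(Ls,Lt)\,ds\,dt+O(\kappa^{1/2}).$$

Substitute $t=s+u/K$ and use $L/K\to1$. By dominated convergence, this equals

$$\kappa\int_0^1w(s)\Theta(Ks,Ls)\,ds+o(\kappa),\qquad\Theta(x,y)=\int_{\mathbb R}\Pi(x,x+u)\Pi(y,y+u)\,du.$$

The function $\Theta$ is continuous and 1-periodic in each variable. If $|K-L|\to\infty$, then $|jK+j'L|\to\infty$ for every fixed integer pair $(j,j')\ne(0,0)$. Approximate $\Theta$ uniformly by trigonometric polynomials and apply the Riemann–Lebesgue lemma. The integral then tends to $\int w\iint_{[0,1]^2}\Theta$. If $K=L$, it tends to $\int w\int_0^1\Theta(x,x)dx$, which is at least as large by Jensen's inequality.

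For the second term in (13), Lemma 1 gives $K^mR_K-\theta^{(m)}\varphi(K\cdot)\to0$ in $L^2$. Thus $K^mR_K$ tends weakly to zero, and the compact operator $\mathcal J$ contributes $o(\kappa)$. The same trigonometric argument shows that the whole term is $o(\kappa)$ when $|K-L|\to\infty$. When $K=L$, it is asymptotic to

$$4n\kappa^{-2m}\int_0^1\varphi^2dx\int_0^1\theta^{(m)T}f\Omega\theta^{(m)}dt,$$

a positive multiple of $\kappa$.

These arguments apply to arbitrary sequences $K,L\in\mathcal W_n$. Hence there are constants $\sigma_0^2$ and $\sigma^2>0$ such that, uniformly on $\mathcal W_n$,

$$\frac{\operatorname{Var}T_K^\circ}{\kappa}\to\sigma_0^2+\sigma^2,\qquad\frac{\operatorname{Cov}(T_K^\circ,T_L^\circ)}{\kappa}\to\sigma_0^2\quad\text{if }|K-L|\ge\log\kappa. \tag{14}$$

*Step 4: maxima.* Let $\mathcal I$ consist of the multiples of $\lceil\log\kappa\rceil$ within $\kappa^{3/4}$ of $\kappa$. Let $\bar T$ be the average of $T_L^\circ$ over $\mathcal I$, and put $F_K=(T_K^\circ-\bar T)/(\sigma\sqrt\kappa)$. Each $K$ is closer than $\log\kappa$ to at most two members of $\mathcal I$. By (13) and (14), $\operatorname{Var}F_K\to1$ uniformly on $\mathcal W_n$, and $\operatorname{Cov}(F_K,F_L)\to0$ uniformly over distinct $K,L\in\mathcal I$.

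For a standard Gaussian vector $z$, we can write

$$F_K=z^TQ_Kz-\operatorname{tr}Q_K+l_K^Tz,$$

where $Q_K$ is symmetric, $\|Q_K\|_{\rm op}=O(\kappa^{-1/2})$ and $\|Q_K\|_{\rm HS}+|l_K|=O(1)$. Diagonalizing $Q_K$ gives $\log Ee^{uF_K}=\{1+o(1)\}u^2/2$, uniformly for $0<u\le\kappa^{1/4}$. Put $a_n=(2\log|\mathcal I|)^{1/2}\sim(\tfrac32\log\kappa)^{1/2}$. Chernoff's bound gives

$$\max_{\mathcal B_n}F_K\le\{1+o_p(1)\}(\tfrac43\log\kappa)^{1/2},\qquad E\big(\max_{\mathcal I}F_K-a_n\big)_+=o(a_n). \tag{15}$$

For a lower bound on the maximum over $\mathcal I$, we use the interpolation method of Chatterjee (2005) and Nourdin et al. (2014). Gaussian integration by parts gives, for $h$ with bounded gradient,

$$E\{F_Kh(F)\}=\sum_{L\in\mathcal I}E\{\Upsilon_{KL}\partial_Lh(F)\},\qquad\Upsilon_{KL}=(Q_Kz+l_K)^T(2Q_Lz+l_L).$$

The polynomial $\Upsilon_{KL}$ has mean $\operatorname{Cov}(F_K,F_L)$ and variance $O(1/\kappa)$. Summing eighth central moments over the at most $\kappa^2$ pairs shows that

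$$e_n=n^{-1}+E\max_{K,L\in\mathcal I}|\Upsilon_{KL}-I(K=L)|\to0.$$

Let $F'$ be an independent standard Gaussian vector indexed by $\mathcal I$, and let $\Lambda(x)=y^{-1}\log\sum_{\mathcal I}e^{yx_K}$. Then $0\le\Lambda(x)-\max_Kx_K\le y^{-1}\log|\mathcal I|$ and $\sum_{K,L}|\partial_K\partial_L\Lambda|\le2y$. With $F^u=\sqrt uF+\sqrt{1-u}F'$, we get

$$\Big|\frac d{du}E\Lambda(F^u)\Big|=\frac12\Big|\sum_{K,L}E\big[\{\Upsilon_{KL}-I(K=L)\}\partial_K\partial_L\Lambda(F^u)\big]\Big|\le ye_n.$$

Taking $y=(\log|\mathcal I|/e_n)^{1/2}$ gives $E\max_{\mathcal I}F_K=E\max_{\mathcal I}F_K'+o(a_n)=a_n+o(a_n)$. Together with the second part of (15), this implies $\max_{\mathcal I}F_K/a_n\to1$ in $L^1$. Since $3/2>4/3$, the first part of (15) and the coupling prove (ii). □

*Proof of Theorem 1* (i) The argument is a group version of the usual one for the global SCAD minimizer (cf. Kim et al. 2008). Consider least squares on the regressors $(\sqrt KB_\nu X_k,Z_l)$, in either the full model or the true submodel. By C2, C3 and (12), their population Gram matrix has spectrum in $[c,C]$. By (10), the sample Gram matrix differs from it by $O_\prec(\kappa n^{-1/2})$, also after a subject is deleted.

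Let $\zeta_i$ be the integral of the regressor vector times $\epsilon_i$ against $dN_i$. Its covariance has bounded operator norm. Thus $|\sum\zeta_i|^2/n$ has mean $O(\kappa)$, and its variance is at most

$$2\|\operatorname{Cov}\zeta_1\|_{\rm HS}^2+E|\zeta_1|^4/n=O(\kappa).$$

By Chebyshev's inequality, its maximum over the $O(\kappa)$ values of $K$ is $O_p(\kappa)$. Deleting a subject changes $\sum\zeta_i$ by $O_\prec(\kappa^{1/2})$. Also, $\theta$ is uniformly within $O(\kappa^{-m})$ of a spline in the submodel. Hence all these least squares fits are uniformly within $O_p(\delta_n)$ of $(\theta,\beta)$.

Write $w=(u,b)$ in blocks $w_j$, one for each coefficient, with $|w_j|$ the norm used in (2). Let $w^o$ and $w^f$ be the submodel fit and the full fit. Their difference is $O_p(\delta_n)$ and is empirically orthogonal to the submodel. The residual sum of squares at $w$, divided by $n$, therefore exceeds its value at $w^o$ by at least

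$$c\sum_j|w_j-w_j^o|^2-O_p(\delta_n)\sum_{j\text{ null}}|w_j|.$$

For a nonnull block, the penalty differs from its value at $w_j^o$ only if $|w_j|<a\lambda_j$. In that case it drops by $o_p(1)$, while $|w_j-w_j^o|$ is bounded away from zero. For a null block,

$$c|w_j|^2+p_{\lambda_j}(|w_j|)\ge\min(c,1)\lambda_j|w_j|,$$

which dominates $O_p(\delta_n)|w_j|$ by C6. Hence, with probability tending to 1, $w^o$ is the unique minimizer of (2), simultaneously for all $K$ and all deleted subjects.

(ii) We return to the submodel. Put $Z_K=Z-(P_K\mu)^TX$ and $\Gamma_K=E\int Z_KZ_K^TdN$. By Lemma 1(iii), $\Gamma_K\to\Gamma$. Under the inner product $E\int(\cdot)(\cdot)\,dN$, $Z_K$ is orthogonal to every $X^Tu$ with $u\in\mathcal S_K^d$. The population fit therefore has $Z$-coefficient $\beta+b_K$ and approximation error $r_K$, where

$$b_K=\Gamma_K^{-1}\int\mu^TAR_K\,dt,\qquad r_K=X^TR_K-Z_K^Tb_K.$$

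Lemma 1(ii) gives $\int\mu^TAR_K\,dt=K^{-m}\chi_K+O(K^{-m-1})$. Since $\Delta_K=\sqrt nb_K$, this proves (ii). The lemma also gives $|r_K|\le C\kappa^{-m}(|X|+|Z|)$ and

$$nE\int r_K^2dN=n\int R_K^TAR_K\,dt-\Delta_K^T\Gamma_K\Delta_K=v_0nK^{-2m}-\Delta_K^T\Gamma_K\Delta_K+O(1). \tag{16}$$

(iii) The regressors $\psi=(\psi_K^X,\Gamma_K^{-1/2}Z_K)$ are orthonormal. Put

$$H_i=\int\psi_i\psi_i^TdN_i,\qquad\xi_i=\int\psi_i(\epsilon_i+r_{Ki})\,dN_i,\qquad H=\sum_iH_i,\qquad S=\sum_i\xi_i.$$

Then $EH_i=I$ and $E\xi_i=0$. Let $\tau=\kappa n^{-1/2}=O(\kappa^{-3/2})$. By (10),

$$\xi_i\prec\kappa^{1/2},\qquad H_i\prec\kappa,\qquad S\prec(n\kappa)^{1/2},\qquad H/n-I\prec\tau.$$

The coefficient errors of the complete fit and the deleted fit are $h=H^{-1}S$ and $h_i=h+(H-H_i)^{-1}(H_ih-\xi_i)$. Hence

$$h=S/n+O_\prec(\tau\kappa^{1/2}n^{-1/2}),\qquad h_i=h-\xi_i/n+O_\prec(\tau\kappa^{1/2}/n). \tag{17}$$

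It follows that

$$\sum_i\xi_i^Th_i=S^Th-n^{-1}\sum_i|\xi_i|^2+O_\prec(\kappa\tau),\qquad\sum_ih_i^TH_ih_i=S^Th+O_\prec(\kappa\tau).$$

Also, $S^Th=|S|^2/n+O_\prec(\kappa\tau)$ and $n^{-1}\sum|\xi_i|^2=E|\xi_1|^2+O_\prec(\tau)$. By the proof of (i), with probability tending to 1,

$$CV(K)=\sum_i\int(\epsilon_i+r_{Ki}-\psi_i^Th_i)^2dN_i$$

for all $K$. Expanding the square gives

$$CV(K)=\sum_i\int(\epsilon_i+r_{Ki})^2dN_i-|S|^2/n+2E|\xi_1|^2+O_\prec(1). \tag{18}$$

The contribution of $r_K$ to $S/\sqrt n$ is centered and is $O_\prec(\kappa^{1/2-m})$. The $Z$-coordinates of $S/\sqrt n$ are $O_\prec(1)$. With the corresponding second moment bounds and Lemma 3(i), this gives

$$|S|^2/n=\Big|n^{-1/2}\sum_i\zeta_{Ki}\Big|^2+O_\prec(1),\qquad E|\xi_1|^2=v_1K+O(1).$$

By (10), $\sum\int r_{Ki}^2dN_i$ differs from (16) by $O_\prec(1)$. Finally,

$$\sum_i\int\epsilon_ir_{Ki}\,dN_i=\sum_i\int R_K^TX_i\epsilon_i\,dN_i-\Delta_K^Ty_K,\qquad y_K=n^{-1/2}\sum_i\int Z_{Ki}\epsilon_i\,dN_i\prec1,$$

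and $2|\Delta_K^Ty_K|\le\kappa^{-1/8}|\Delta_K|^2+\kappa^{1/8}|y_K|^2$. Substitution in (18) proves (7). The bound on $T_K$ is Lemma 3(i). □

The $Z$-coordinates of (17) also give, uniformly in $K$,

$$\sqrt n(\hat\beta_K-\beta)=\Gamma^{-1}n^{-1/2}\sum_i\int\tilde Z_i\epsilon_i\,dN_i+\Delta_K+\omega_K+o_p(1), \tag{19}$$

where $\omega_K=\Gamma_K^{-1}n^{-1/2}\sum_i\int(\mu-P_K\mu)^TX_i\epsilon_i\,dN_i$. The first term on the right does not depend on $K$ and converges to $N(0,\Sigma)$. By Lemma 1(iii) and (10), $\max_KE|\omega_K|^2\to0$ and $\omega_K\prec1$. If $\Psi$ is $\alpha$-Hölder, then $\omega_K\prec\kappa^{-\alpha}$, so $\omega_K$ is uniformly negligible.

*Proof of Theorem 2* Theorem 1(ii) and Lemma 2 give $\max_K|\Delta_K|\le C\kappa^{1/2-\alpha}$. The first two claims follow from (19).

We record a fact used for the examples. Let $0<\alpha<1$, and suppose that $g$ is a sum of trigonometric polynomials, the $j$th having degree at most $2^{j+1}$ and supremum at most $C2^{-\alpha j}$. Bernstein's inequality gives

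$$|g(s)-g(t)|\le C\sum_j2^{-\alpha j}\min(1,2^j|s-t|)\le C|s-t|^\alpha. \tag{20}$$

In particular, $g$ is $\alpha$-Hölder in Example 1, where (9) gives $|\chi_{2^j}|\ge(2\pi)^{-m}2^{-\alpha j}$. Since $\kappa_{n+1}-\kappa_n\to0$, for all large $j$ there is $n_j$ with $|\kappa_{n_j}-2^j|<1/2$. For $\alpha=1/2$, the nonrandom shift $\Delta_{2^j}$ in (19) is bounded away from zero along $n_j$. Hence (5) fails. □

*Proof of Theorem 3* Put $\ell=(\log\kappa)^{1/10}$ and $\bar\alpha=\min(\alpha,1/8)$. Consider the following two properties of the sample size $n$:

$$|\chi_K|\le\max\Big\{\ell^2\kappa^{-2\bar\alpha},\ \frac{|K-\kappa|}{\ell\kappa}\Big\}\quad\text{for all }K\in\mathcal K_n, \tag{21}$$

$$\sum_{K\in\mathcal W_n}|\chi_K|^2\le\kappa^{-1/3}. \tag{22}$$

If $\alpha\ge1/4$, Lemma 2 shows that both hold for all large $n$.

We next show that (21) holds on a set of density one for every $\alpha$. Consider the $n$ with $\kappa_n\in[x,2x]$, and put $\ell_x=(\log x)^{1/10}$. If (21) fails, then $\kappa_n$ is within $C\ell_xx|\chi_K|$ of some $K\ge a_1x$ with $|\chi_K|\ge c\ell_x^2x^{-2\bar\alpha}$. By Lemma 2, these intervals have total length at most

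$$C\ell_xx\cdot\ell_x^{-2}x^{2\bar\alpha}\sum_{K\ge a_1x}|\chi_K|^2\le Cx/\ell_x.$$

For large $x$ each has length at least 1, while consecutive values of $\kappa_n$ differ by an amount of order $x^{-2m}$. Thus (21) fails for a proportion $O(1/\ell_x)$ of these $n$.

If $\alpha\ge1/8$, the exceptions to (22) are also rare. Each $K$ belongs to $\mathcal W_n$ for a proportion $O(x^{-1/5})$ of the $n$ considered. The left side of (22) therefore has average $O(x^{-1/5-1/4})$. By Markov's inequality, (22) fails for a proportion $O(x^{-7/60})$. Summing over dyadic $x$ shows that both exceptional sets have density zero.

Now let $\alpha\ge1/8$, and let $n\to\infty$ subject to (21) and (22). Theorem 1(ii) gives

$$|\Delta_K|^2\le C\ell^4\kappa^{1/2}+C\ell^{-2}\{D(K)-D(\kappa)\}.$$

Since $\ell^4=o(\sqrt{\log\kappa})$, (7) shows that $CV(K)$ equals a term free of $K$ plus

$$\{1+o_p(1)\}\{D(K)-D(\kappa)\}-T_K+o_p(\sqrt{\kappa\log\kappa}). \tag{23}$$

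Outside $\mathcal W_n$ we have $D(K)-D(\kappa)\ge c\kappa^{3/5}$, whereas $T_K\prec\kappa^{1/2}$. Hence $P(\hat K\in\mathcal W_n)\to1$.

Fix $\eta>0$, and let $\mathcal B_n=\{K\in\mathcal W_n:|\Delta_K|>\eta\}$. For large $n$, its members satisfy $|\chi_K|\ge c\eta\kappa^{-1/2}$. Thus $|\mathcal B_n|=O(\kappa^{2/3})$ by (22). The difference $D(K)-D(\kappa)$ is nonnegative on $\mathcal B_n$ and is $O(\kappa^{1/2})$ when $|K-\kappa|\le\kappa^{3/4}$. Lemma 3(ii) and (23) therefore give $P(\hat K\in\mathcal B_n)\to0$. Hence $\Delta_{\hat K}=o_p(1)$, and (19) proves (i) and (ii).

For (iii), let $\alpha<1/8$ and let $n$ satisfy (21). Comparing $\hat K$ in (7) with the integer nearest to $\kappa$ gives

$$(\hat K-\kappa)^2/\kappa\le C\kappa|\chi_{\hat K}|^2+O_\prec(\kappa^{1/2}).$$

If $|\chi_{\hat K}|>\ell^2\kappa^{-2\alpha}$, then (21) makes the left side at least $\ell^2\kappa|\chi_{\hat K}|^2$. This forces $\chi_{\hat K}=O_\prec(\kappa^{-1/4})$ on that event. Since $2\alpha<1/4$, the event has probability tending to zero. Thus $\Delta_{\hat K}=O_p(\ell^2\kappa^{1/2-2\alpha})$, and (19) proves (iii). □

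*Proof of Theorem 4* We use the models (8). Suppose that, along some sequence of sample sizes, there are nonrandom $L\in\mathcal K_n$ and a fixed $\gamma<1/4$ with

$$|\chi_L|\ge c\kappa^{-\gamma},\qquad|L-\kappa|=o(\kappa|\chi_L|). \tag{24}$$

Since $CV(\hat K)\le CV(L)$ and $D(\hat K)\ge D(\kappa)$, (7) gives

$$\{1+o_p(1)\}\Delta_{\hat K}^T\Gamma\Delta_{\hat K}\ge\{1+o_p(1)\}\Delta_L^T\Gamma\Delta_L-C(L-\kappa)^2/\kappa-O_\prec(\kappa^{1/2}).$$

The first term on the right has order $\kappa|\chi_L|^2$ and dominates the other two by (24). The terms of (19) other than $\Delta_K$ are $O_\prec(1)$. Hence, with probability tending to 1 along this sequence,

$$|\hat\beta_{\hat K}-\beta|\ge c\,\delta_n|\chi_L|. \tag{25}$$

(i) In Example 1, take $L=2^j$ and the sample sizes $n_j$ from the proof of Theorem 2. Then (24) holds with $\gamma=\alpha$, and (25) gives the claim.

(ii) In Example 2, the $j$th block of $g$ has supremum at most $2^{-\gamma j}2^{(J_j+1)/2}\le C2^{-\alpha j}$. Thus $g$ is $\alpha$-Hölder by (20). If $L$ is a frequency in that block, all coefficients at multiples of $L$ have modulus at most $2^{-\gamma j}$. By (9),

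$$|\chi_L|\ge(2\pi)^{-m}2^{-\gamma j}\Big(1-\sum_{k\ge2}k^{-2}\Big)\ge cL^{-\gamma}.$$

For every large $n$, let $L$ be the largest frequency of $g$ not exceeding $\kappa$. Then

$$|L-\kappa|\le\kappa^{1-2(\gamma-\alpha)}=o(\kappa^{1-\gamma}),$$

because $\gamma>2\alpha$. So (24) holds along the full sequence, and (25) gives the claim.

(iii) In Example 3, choose $\nu_j\ge2^{8j}$ so large that some $n_j$ satisfies $|\kappa_{n_j}-\nu_j|<1/2$ and $\eta_{n_j}\le4^{-j}$. The series for $g$ converges absolutely, so $\Psi$ is continuous. By (9), $|\chi_{\nu_j}|\ge(2\pi)^{-m}2^{-j}$. Thus (24) holds with $L=\nu_j$ and $\gamma=1/8$. The right side of (25) exceeds $\eta_{n_j}\delta_{n_j}$ for all large $j$. □

*Proof of Theorem 5* The claims on selection and on $\theta$ follow from Theorem 1(i). By Theorem 1(ii) and the first claim of Lemma 2,

$$\sum_{K\in\mathcal K_n}\big(|\Delta_K|^2+E|\omega_K|^2\big)\le C\kappa\sum_{K\ge a_1\kappa}|\chi_K|^2+o(\kappa)=o(\kappa).$$

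Given the data, $\tilde K$ takes each value with probability at most $C/\kappa$. Hence $E(|\Delta_{\tilde K}|^2+|\omega_{\tilde K}|^2)\to0$, and (5) follows from (19). □
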